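\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{remark}{Remark}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{Row}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\begin{frontmatter}

\title{Necessary and Sufficient Conditions and the Minimal Order for Functional ODE Observers of Descriptor Systems}
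\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A functional ODE observer for a linear, possibly rectangular, descriptor system is a linear time-invariant state-space system whose estimation error tends to zero and, once zero, remains zero. Jaiswal, Berger, and Tomar gave two sufficient rank conditions for its existence and asked for a necessary and sufficient criterion. We prove that their conditions are necessary; the example given against necessity does not satisfy the definition. The conditions remain necessary for nonlinear time-varying ODE observers of any order, provided that these have locally Lipschitz dynamics, have a continuous output map, and can attain zero error. We also determine the minimal order of a linear time-invariant observer as a minimum over certain invariant subspaces, and construct an observer of this order. The minimum has a closed form if, for instance, no combination of the measured signals is a nontrivial decaying autonomous signal.
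\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

We consider the linear time-invariant (LTI) descriptor system
\begin{subequations}\label{sys}
\begin{align}
E\dot x(t)&=Ax(t)+Bu(t),\\
y(t)&=Cx(t),\\
z(t)&=Kx(t),
\end{align}
\end{subequations}
with arbitrary matrices $E,A\in\R^{m\times n}$, $B\in\R^{m\times l}$, $C\in\R^{p\times n}$, and $K\in\R^{r\times n}$. In particular, the pencil $\lambda E-A$ may be singular, so that unknown inputs can be included in the semistate $x$. The input $u$ and the output $y$ are measured, and the functional $z$ is to be reconstructed by a system of ordinary differential equations (ODEs). Such a system is an \emph{estimator} if its error tends to zero. It is an \emph{observer} if it also has the \emph{matching property}: an error which is zero at some instant stays zero.

Much is known about estimators. For state-space systems, Darouach \cite{Dar00} characterized by two rank conditions the existence of an estimator of order $r$ of a prescribed structure. Sufficient conditions for descriptor systems are given in \cite{Dar12}. Without a bound on the order, existence is equivalent to partial causal detectability \cite{JBT24}; see \cite{Dar26} for state-space systems with unknown inputs. Recently, Fernando \cite{Fer26} determined the minimal order of estimators with freely assignable poles for state-space systems. Several of these works use the word observer, but the results just listed do not require the matching property.

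Observers in the behavioral framework were characterized by Berger and Reis \cite{BR19} for the full semistate, and by Berger \cite{Ber19} for a functional when the observer may itself be a descriptor system. The work closest to ours is that of Jaiswal, Berger, and Tomar \cite{JBT23}. They proved that two rank conditions, \eqref{H1} and \eqref{H2} below, guarantee a functional ODE observer of order at most $r$. They also presented an example intended to show that these conditions are not necessary, and left a necessary and sufficient criterion as an open problem.

This paper solves that problem. Its contributions are the following.
\begin{enumerate}[1)]
\item Conditions \eqref{H1} and \eqref{H2} are necessary and sufficient for every system \eqref{sys}. The system proposed in \cite[Rem.~5]{JBT23} is only an estimator, see Remark~\ref{rem:counter}.
\item The conditions are necessary even for nonlinear time-varying ODE observers of arbitrary order. Here we assume locally Lipschitz dynamics, a continuous output map, matching at every initial time, and that zero error is attainable (Definition~\ref{def:nonlin}). Such observers cannot achieve a better exponential decay rate than LTI observers either. The key fact is that the matching property forces an observer to track a larger system, which has additional unknown inputs (Lemma~\ref{lem:key}).
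\item Whenever an LTI observer exists, we express its minimal order as a minimum over invariant subspaces and give a design attaining it. The saving over \cite{JBT23} can be arbitrarily large. Corollary~\ref{cor:order} gives conditions under which the minimum has a closed form, and under which it is also minimal among nonlinear observers with locally Lipschitz output map.
\end{enumerate}

The row space of a matrix $X$ is written $\row(X)$, and $\bar\CC^+$ is the closed right half-plane. Vertical stacking is denoted by $(a;b)$. Empty matrices are allowed. A square matrix is stable if it has no eigenvalue in $\bar\CC^+$, and smooth means $C^\infty$. The annihilator of a space of columns consists of the rows which vanish on it, and vice versa. For a space $\cU$ of rows, $X\equiv Y \pmod{\cU}$ means $\row(X-Y)\subseteq\cU$. Real spaces are complexified when complex numbers occur. Limits of locally integrable functions as $t\to\infty$ are essential limits.

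\section{Preliminaries and problem statement}\label{sec:prelim}

As in \cite{JBT23}, a solution of \eqref{sys} is a locally integrable tuple $(x,u,y,z)$ on $\R$ such that $Ex$ is locally absolutely continuous and \eqref{sys} holds almost everywhere (a.e.), with $E\dot x$ read as $\frac{d}{dt}Ex$. We write $v=(u;y)$ and first consider systems
\begin{equation}\label{obs}
\dot w(t)=Nw(t)+Hv(t),\qquad \hat z(t)=Rw(t)+Mv(t),\qquad w(t)\in\R^q .
\end{equation}
The integer $q\ge0$ is the order, and $e=\hat z-z$ is the error.

\begin{definition}[{\cite[Def.~1]{JBT23}}]\label{def:lin}
We call \eqref{obs} a \emph{functional ODE observer} for \eqref{sys} if, for each solution of \eqref{sys} and each corresponding locally absolutely continuous solution $w$ of \eqref{obs},
\begin{enumerate}[(a)]
\item $e(t)\to0$ as $t\to\infty$,
\item $e(0)=0$ implies $e=0$ a.e.
\end{enumerate}
\end{definition}

Since $e$ is only determined a.e., the premise of (b) means that $e$ has a continuous representative which vanishes at $0$. Our necessity proofs use smooth solutions only, and every error of the observers constructed below has a smooth representative. In contrast to \cite{JBT23}, we do not require $q\le r$.

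We also consider the much larger class of systems
\begin{equation}\label{nobs}
\dot w(t)=f(t,w(t),v(t)),\qquad \hat z(t)=h(t,w(t),v(t)),\qquad w(t)\in\R^q,
\end{equation}
where $f$ and $h$ are continuous on $\R\times\R^q\times\R^{l+p}$ and $f$ is Lipschitz in $w$ on each compact set. A \emph{run} consists of an initial time $t_0$, an initial value $w(t_0)=w_0\in\R^q$, and a smooth solution of \eqref{sys}.

\begin{definition}\label{def:nonlin}
We call \eqref{nobs} a \emph{nonlinear ODE observer} for \eqref{sys} if
\begin{itemize}
\item[(a$'$)] in every run, $w$ exists on $[t_0,\infty)$ and $e(t)\to0$ as $t\to\infty$,
\item[(b$'$)] in every run with $e(t_0)=0$, we have $e(t)=0$ for all $t\ge t_0$,
\item[(c$'$)] there is at least one run with $e(t_0)=0$.
\end{itemize}
\end{definition}

Condition (c$'$) only says that (b$'$) is not vacuous, cf.\ Remark~\ref{rem:c}. By time invariance and the presence of the zero solution, every functional ODE observer satisfies Definition~\ref{def:nonlin}. Our problem is to decide when observers of either kind exist and how small their order can be.

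We use a representation of \eqref{sys} by an ODE with a free input. Representations of this kind are known, see e.g.\ \cite{ZP17}, and we include the short derivation. The augmented Wong sequence \cite{BR13}
\[
\cV_0=\R^n,\qquad \cV_{i+1}=\{x\in\R^n\mid Ax\in E\cV_i+\im B\}
\]
is nonincreasing, and it is constant as soon as two consecutive terms agree. Hence $\cV:=\cV_n=\cV_{n+1}$. Let the columns of $\Theta=(\Theta_x;\Theta_u)\in\R^{(n+l)\times d}$ be a basis of $\{(x;u)\mid Ax+Bu\in E\cV\}$. Then $\im\Theta_x=\cV$, so $\bar E:=E\Theta_x$ has image $E\cV$. We may therefore fix $\bar A\in\R^{d\times d}$ and a matrix $\bar B$ of full column rank, and define $\bar C$ and $\bar K$, by
\begin{equation}\label{bars}
\bar E\bar A=A\Theta_x+B\Theta_u,\qquad \im\bar B=\ker\bar E,\qquad
\bar C=\begin{bmatrix}\Theta_u\\ C\Theta_x\end{bmatrix},\qquad \bar K=K\Theta_x .
\end{equation}

\begin{lemma}\label{lem:rep}
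\begin{enumerate}[(i)]
\item Every solution of \eqref{sys} satisfies $(x;u)=\Theta\eta$, $v=\bar C\eta$, and $z=\bar K\eta$ a.e.\ for some locally integrable $\eta$. If $W\bar B=0$, then $W=X\bar E$ for some $X$, and $W\eta$ has the locally absolutely continuous representative $XEx$, with derivative $W\bar A\eta$.
\item The smooth solutions of \eqref{sys} correspond, via $(x;u)=\Theta\eta$, to the solutions of
\begin{equation}\label{ode}
\dot\eta=\bar A\eta+\bar Bg,\qquad v=\bar C\eta,\qquad z=\bar K\eta,
\end{equation}
where $g$ is an arbitrary smooth function.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x(t)\in\cV_i$ a.e., then the continuous function $Ex$ takes its values in $E\cV_i$. So does its derivative $Ax+Bu$ a.e., whence $x(t)\in\cV_{i+1}$ a.e. By induction, $Ax+Bu\in E\cV$ a.e., that is, $(x;u)=\Theta\eta$ a.e. The differential equation in \eqref{sys} then reads $\frac d{dt}\bar E\eta=\bar E\bar A\eta$. Both statements now follow from $\ker\bar E=\im\bar B$.
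\end{proof}

The directions which affect neither $v$ nor $z$ instantaneously form the space
\[
\cN=\ker\bar C\cap\ker\bar K .
\]
A smooth function $\eta:\R\to\R^d$ is called a \emph{disturbed trajectory} if
\begin{equation}\label{dist}
\dot\eta=\bar A\eta+\bar Bg+\nu\quad\text{for some smooth $g$ and $\nu$ with $\nu(t)\in\cN$ for all $t$.}
\end{equation}
Disturbed trajectories form a linear space. In general they do not correspond to solutions of \eqref{sys}. The next lemma shows that an observer has to follow them nevertheless. Its proof uses the familiar device of approximating an input by a train of impulses.

We shall need continuous dependence on the input in the following form. Suppose that the solution $w$ of \eqref{nobs} with a continuous input $v$ exists on $[t_0,T]$, and that continuous inputs $v_k$ converge to $v$ uniformly. Then the solutions $w_k$ with the same initial value exist on $[t_0,T]$ for large $k$ and converge to $w$ uniformly. This follows from Gronwall's inequality and the uniform continuity of $f$ on a compact neighborhood of the graph of $(w,v)$.

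\begin{lemma}\label{lem:key}
Let \eqref{nobs} be a nonlinear ODE observer and let $\eta$ be a disturbed trajectory. Let $w$ solve \eqref{nobs} on $[t_0,T]$ with input $v=\bar C\eta$. If $h(t,w(t),\bar C\eta(t))=\bar K\eta(t)$ holds for $t=t_0$, then it holds for $t=T$.
\end{lemma}

\begin{proof}
Assume $T>t_0$ and take $g,\nu$ from \eqref{dist}. For $k\ge1$, put $\delta=(T-t_0)/k$, $t_i=t_0+i\delta$, and
\[
\eta_k(t)=e^{\bar A(t-t_0)}\eta(t_0)+\int_{t_0}^te^{\bar A(t-s)}\bar Bg(s)\,ds
+\delta\sum_{0\le i<k,\ t_i\le t}e^{\bar A(t-t_i)}\nu(t_i).
\]
The last term converges to $\int_{t_0}^te^{\bar A(t-s)}\nu(s)\,ds$ uniformly on $[t_0,T]$, being a Riemann sum up to an error $O(\delta)$. Thus $\eta_k\to\eta$ uniformly.

The jumps $\delta\nu(t_i)$ lie in $\cN$. Hence $v_k=\bar C\eta_k$ and $z_k=\bar K\eta_k$ are continuous on $[t_0,T]$, with $v_k(t_0)=\bar C\eta(t_0)$ and $z_k(t_0)=\bar K\eta(t_0)$. Between the jumps, $\eta_k$ solves \eqref{ode}. By Lemma~\ref{lem:rep}, on each closed interval $[t_i,t_{i+1}]$ the pair $(v_k,z_k)$ therefore belongs to a smooth solution of \eqref{sys}.

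Let $w_k$ be the solution of \eqref{nobs} with input $v_k$ and $w_k(t_0)=w(t_0)$. The identity $h(t,w_k(t),v_k(t))=z_k(t)$ holds at $t_0$. If it holds at $t_i$, then (b$'$), applied to the run starting at $t_i$, gives it at $t_{i+1}$. So it holds at $T$. Letting $k\to\infty$ and using $w_k(T)\to w(T)$ and the continuity of $h$, we obtain the claim.
\end{proof}

\section{Existence conditions and minimal order observer design}\label{sec:main}

Following \cite{JBT23}, put $\mathscr E=\begin{bmatrix}E&0\end{bmatrix}$ and $\mathscr A=\begin{bmatrix}A&B\end{bmatrix}$, and define
\[
F=\begin{bmatrix}\mathscr E&\mathscr A\\&\ddots&\ddots\\&&\mathscr E&\mathscr A\\&&&\mathscr E\end{bmatrix},\qquad
\mathcal A=\begin{bmatrix}0_{(n-1)m\times n}\\A\end{bmatrix},\qquad
\Gamma_0=\begin{bmatrix}F&\mathcal A&0\\0&E&A\\0&C&0\\0&0&C\end{bmatrix},
\]
where $F$ has $n$ block rows and $n$ block columns. Furthermore, let
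\[
\Gamma=\begin{bmatrix}\Gamma_0\\ \begin{matrix}0&0&K\end{matrix}\end{bmatrix},\qquad
\Psi=\begin{bmatrix}\Gamma\\ \begin{matrix}0&K&0\end{matrix}\end{bmatrix},\qquad
\Omega(\lambda)=\begin{bmatrix}\Gamma_0\\ \begin{matrix}0&K&\lambda K\end{matrix}\end{bmatrix}.
\]
The conditions of \cite[Thm.~1]{JBT23} are
\begin{gather}
\rank\Psi=\rank\Gamma,\tag{H1}\label{H1}\\
\rank\Omega(\lambda)=\rank\Gamma\quad\text{for all }\lambda\in\bar\CC^+.\tag{H2}\label{H2}
\end{gather}

To describe the minimal order, we introduce
\[
\cY=\row(\bar C),\qquad \cX=\row(\bar C)+\row(\bar K),\qquad \rho=\dim\cX-\dim\cY\le r .
\]
Note that $\cX$ is the annihilator of $\cN$. Let $\cR=\sum_{i=0}^{d-1}\bar A^i(\im\bar B+\cN)$ be the reachable space of \eqref{dist}, and set
\[
\cD=\{a\in\R^{1\times d}\mid a\cR=0\},\qquad
\cD_-=\{a\in\cD\mid ae^{\bar At}\to0\text{ as }t\to\infty\}.
\]
Thus $\cD$ is the largest subspace of $\cX$ with $\cD\bar B=0$ and $\cD\bar A\subseteq\cD$, and $\cD_-$ is its stable spectral subspace. For $a\in\cD_-$, the signal $a\eta$ is autonomous and decays. A real subspace $\cS$ is called \emph{admissible} if
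\begin{equation}\label{adm}
\cS\subseteq\cD_-,\qquad \cS\bar A\subseteq\cS,\qquad \dim(\cS\cap\cY)\le r-\rho .
\end{equation}
For any subspace $\cS\subseteq\cX$, put
\[
\mu(\cS)=\dim\cX-\dim(\cS+\cY).
\]
The space $\{0\}$ is always admissible, and $\mu(\{0\})=\rho$. We can now state the main result.

\begin{theorem}\label{thm:main}
For every system \eqref{sys}, the following statements are equivalent:
\begin{enumerate}[(i)]
\item Conditions \eqref{H1} and \eqref{H2} hold.
\item There is a functional ODE observer \eqref{obs} of order at most $r$.
\item There is a nonlinear ODE observer \eqref{nobs}, of any order, in the sense of Definition~\ref{def:nonlin}.
\end{enumerate}
If they hold, then the minimal order of a functional ODE observer \eqref{obs} is
\begin{equation}\label{qmin}
q_{\min}=\min\{\mu(\cS)\mid \cS\text{ is admissible}\},
\end{equation}
and every nonlinear ODE observer whose output map $h$ is locally Lipschitz in $w$ has order at least $\mu(\cD)$.
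\end{theorem}

\begin{proof}
The implication (ii)$\Rightarrow$(iii) was noted in Section~\ref{sec:prelim}. After reformulating the rank conditions in Step~1, we prove (iii)$\Rightarrow$(i) in Steps~2 and~3. Steps~4 and~5 construct, under (i), an observer of order $\mu(\cS)$ for each admissible $\cS$. The case $\cS=\{0\}$ is the implication (i)$\Rightarrow$(ii) due to \cite{JBT23}. Steps~6 and~7 give the lower bounds on the order.

\textbf{Step 1:} Define
\begin{align*}
\cJ&=\{(\eta_0,\eta_1)\in\CC^d\times\CC^d\mid \eta_1-\bar A\eta_0\in\im\bar B,\ \bar C\eta_0=\bar C\eta_1=0\},\\
\Lambda&=\{\lambda\in\CC\mid \bar K\eta_1=\lambda\bar K\eta_0\text{ and }\bar K\eta_0\ne0\text{ for some }(\eta_0,\eta_1)\in\cJ\}.
\end{align*}
We claim that \eqref{H1} is equivalent to
\begin{equation}\label{G1}
(\eta_0,\eta_1)\in\cJ,\quad \bar K\eta_0=0\quad\Longrightarrow\quad \bar K\eta_1=0,
\end{equation}
and that, under \eqref{H1},
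\begin{equation}\label{G2}
\rank\Omega(\lambda)=\rank\Gamma\quad\Longleftrightarrow\quad\lambda\notin\Lambda .
\end{equation}

A vector $(s_1;u_1;\ldots;s_n;u_n;-x^1;x^0)$ lies in $\ker\Gamma_0$ if, and only if,
\[
Es_i+As_{i+1}+Bu_{i+1}=0\ \ (1\le i<n),\qquad Es_n=Ax^1,\qquad Ex^1=Ax^0,\qquad Cx^0=Cx^1=0 .
\]
By induction, the values of $s_i$ permitted by the first $i-1$ equations form $\cV_{i-1}$. Eliminating all $s_i$ and $u_i$ thus leaves the condition $Ax^1\in E\cV_{n-1}$. This is equivalent to $Ax^1\in E\cV$. Indeed, if $\cV_{n-1}\ne\cV$, then the Wong sequence decreases strictly $n$ times, and either condition says that $x^1\in\cV=\{0\}$. Hence the pairs $(x^0,x^1)$ occurring in $\ker\Gamma_0$ are those with
\begin{equation}\label{pairs}
Ax^1\in E\cV,\qquad Ex^1=Ax^0,\qquad Cx^0=Cx^1=0 .
\end{equation}
For such a pair we have $x^1\in\cV$, so $Ax^0\in E\cV$ as well. Therefore $(x^i;0)=\Theta\eta_i$ for $i=0,1$, with $\bar C\eta_i=0$, and $Ex^1=Ax^0$ becomes $\bar E(\eta_1-\bar A\eta_0)=0$. Thus $(\eta_0,\eta_1)\in\cJ$. Conversely, by \eqref{bars}, each element of $\cJ$ gives a solution $x^i=\Theta_x\eta_i$ of \eqref{pairs}.

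On $\ker\Gamma_0$, the last block rows of $\Gamma$, $\Psi$, and $\Omega(\lambda)$ take the values $\bar K\eta_0$, $-\bar K\eta_1$, and $\lambda\bar K\eta_0-\bar K\eta_1$, respectively. Condition \eqref{H1} means $\ker\Gamma=\ker\Psi$, which is \eqref{G1}. In that case $\ker\Gamma\subseteq\ker\Omega(\lambda)$, and the inclusion is strict exactly when $\lambda\in\Lambda$. This proves \eqref{G2}.

\textbf{Step 2:} Assume (iii). We prove \eqref{H1}. By (c$'$), there are $t_0$, $w_0$, and a smooth solution $\eta^*$ of \eqref{ode} such that
\begin{equation}\label{match}
h(t_0,w_0,\bar C\eta^*(t_0))=\bar K\eta^*(t_0).
\end{equation}
It suffices to verify \eqref{G1} for real pairs. So let $\eta_0\in\cN$ and $\eta_1=\bar A\eta_0+\bar Bg_0$ with $\bar C\eta_1=0$. For $0<\delta\le1$, choose a smooth $\varphi:\R\to[0,1]$ which is $0$ on $(-\infty,t_0]$ and $1$ on $[T,\infty)$, where $T=t_0+\delta$. Set
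\[
\chi(t)=\int_{t_0}^te^{\bar A(t-s)}\bar A\eta_1\varphi(s)\,ds,\qquad
\theta=\varphi\eta_1+\dot\varphi\eta_0+\chi .
\]
Then
\[
\dot\theta-\bar A\theta=\dot\varphi\,(\eta_1-\bar A\eta_0)+\ddot\varphi\,\eta_0=\bar B\dot\varphi g_0+\ddot\varphi\,\eta_0,
\]
so $\eta^*+\theta$ is a disturbed trajectory. Moreover,
\[
\theta(t_0)=0,\qquad \bar C\theta=\bar C\chi,\qquad \bar K\theta(T)=\bar K\eta_1+\bar K\chi(T).
\]
On $[t_0,T]$ we have $\chi=O(\delta)$, so the input $\bar C(\eta^*+\theta)=\bar C(\eta^*+\chi)$ is bounded independently of $\delta$. Since $f$ is bounded on compact sets, for small $\delta$ the corresponding solution $w$ with $w(t_0)=w_0$ exists on $[t_0,T]$, and $w(T)=w_0+O(\delta)$. Lemma~\ref{lem:key} and \eqref{match} yield
\[
h\bigl(T,w(T),\bar C\eta^*(T)+\bar C\chi(T)\bigr)=\bar K\eta^*(T)+\bar K\eta_1+\bar K\chi(T).
\]
Letting $\delta\to0$ and comparing with \eqref{match}, we obtain $\bar K\eta_1=0$.

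\textbf{Step 3:} Still assuming (iii), we prove \eqref{H2}. Let $\lambda\in\Lambda$, with an associated pair $(\eta_0,\eta_1)$. After scaling the pair, we may assume $\re\bar K\eta_0\neq0$. We have $\lambda\eta_0-\eta_1\in\cN$, hence $(\lambda I-\bar A)\eta_0\in\im\bar B+\cN$. Consequently,
\[
\theta(t)=\re\bigl(e^{\lambda(t-t_0)}\eta_0\bigr)
\]
is a disturbed trajectory, and $\bar C\theta=0$. With the data from \eqref{match}, put
\[
\tilde\eta(t)=\eta^*(t)+e^{\bar A(t-t_0)}\theta(t_0).
\]
This is a solution of \eqref{ode}, so $t_0$, $w_0$, and $\tilde\eta$ define a run. The disturbed trajectory $\tilde\eta-\theta$ produces the same input $\bar C\tilde\eta$, and it equals $\eta^*(t_0)$ at $t_0$. By \eqref{match} and Lemma~\ref{lem:key}, the output of this run is $\hat z=\bar K(\tilde\eta-\theta)$ on $[t_0,\infty)$. Its error is therefore
\begin{equation}\label{fixed}
e(t)=-\re\bigl(e^{\lambda(t-t_0)}\bar K\eta_0\bigr),\qquad t\ge t_0 .
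\end{equation}
There are arbitrarily large $t$ for which $e^{\lambda(t-t_0)}$ is real and positive. Hence (a$'$) forces $\re\lambda<0$. By Step~2 and \eqref{G2}, condition \eqref{H2} follows.

\textbf{Step 4:} Now assume (i), and define
\[
\cX_1=\{a\in\cX\mid a\bar B=0,\ a\bar A\in\cX\}.
\]
This is the annihilator of $\cN+\im\bar B+\bar A\cN$. We claim that
\begin{equation}\label{onto}
\cX_1+\cY=\cX,\qquad\text{and}\qquad \cX_1(\lambda I-\bar A)+\cY=\cX\quad\text{for all }\lambda\notin\Lambda .
\end{equation}
Both left-hand sides are contained in $\cX$. It is thus enough to show that a vector $\eta$ annihilated by either of them satisfies $\bar K\eta=0$. In both cases $\bar C\eta=0$.

In the first case, $\eta=\nu_1+\bar Bg+\bar A\nu_0$ with $\nu_0,\nu_1\in\cN$. Then $(\nu_0,\eta-\nu_1)\in\cJ$, and \eqref{G1} gives $\bar K\eta=0$. In the second case, $(\lambda I-\bar A)\eta=\nu_1+\bar Bg+\bar A\nu_0$ with $\nu_0,\nu_1\in\cN$. Then $(\eta+\nu_0,\lambda\eta-\nu_1)\in\cJ$, and $\bar K$ maps this pair to $(\bar K\eta,\lambda\bar K\eta)$. Since $\lambda\notin\Lambda$, again $\bar K\eta=0$.

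\textbf{Step 5:} Let $\cS$ be admissible, $\cU=\cS+\cY$, and $q=\mu(\cS)$. We construct a functional ODE observer of order $q$.

By \eqref{onto}, there is a matrix $L_0$ whose $q$ rows lie in $\cX_1$ and form a basis of $\cX$ modulo $\cU$. Let the rows of $L_1$ be a basis of $\cX_1\cap\cU$. Together, the rows of $L_0$ and $L_1$ span $\cX_1$. As $\cX_1\bar A\subseteq\cX$, there are matrices $N_0,N_1$ with
\begin{equation}\label{N01}
L_0\bar A\equiv N_0L_0,\qquad L_1\bar A\equiv N_1L_0\pmod{\cU}.
\end{equation}
Hence $L_0(\lambda I-\bar A)\equiv(\lambda I-N_0)L_0$ and $L_1(\lambda I-\bar A)\equiv-N_1L_0$ modulo $\cU$. The second identity in \eqref{onto} now gives
\begin{equation}\label{hautus}
\rank\begin{bmatrix}\lambda I-N_0\\N_1\end{bmatrix}=q\qquad\text{for all }\lambda\notin\Lambda .
\end{equation}
By \eqref{H2} and \eqref{G2}, this includes all $\lambda\in\bar\CC^+$. The Hautus test for detectability \cite{TSH01} provides $Z$ such that $N=N_0-ZN_1$ is stable. Put $L=L_0-ZL_1$. Then $L\bar B=0$, $L\equiv L_0$, and $L\bar A\equiv NL$ modulo $\cU$.

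Let $j=\dim(\cS\cap\cY)$. Choose a matrix $S$ whose rows are a basis of $\cS$ and whose last $j$ rows span $\cS\cap\cY$. Then $S\bar B=0$, and there are matrices $G,H,A_S$ with
\begin{equation}\label{syl}
L\bar A=NL+GS+H\bar C,\qquad S\bar A=A_SS .
\end{equation}
The matrix $A_S$ is stable, because $e^{A_St}S=Se^{\bar At}\to0$ and $S$ has full row rank.

The matrix $W=(L;S)$ has $\rho+j$ rows. Its first $\rho$ rows, denoted by $W_1$, form a basis of $\cX$ modulo $\cY$, and its last $j$ rows lie in $\cY$. Write $\bar K\equiv P_1W_1\pmod{\cY}$. The rows of $\bar K$ span $\cX$ modulo $\cY$, so $P_1\in\R^{r\times\rho}$ has rank $\rho$. By \eqref{adm} we have $\rho+j\le r$. We can therefore append $j$ columns to $P_1$ to obtain a matrix $P$ of full column rank. Then
\begin{equation}\label{out}
\bar K=PW+M\bar C
\end{equation}
for some $M$. Let $R$ consist of the first $q$ columns of $P$.

Consider \eqref{obs} with these $N,H,R,M$, driven by any solution of \eqref{sys}, and put $\varepsilon=(w-L\eta;\,-S\eta)$. By Lemma~\ref{lem:rep}(i), $\varepsilon$ has a locally absolutely continuous representative. By \eqref{syl} and \eqref{out},
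\[
\dot\varepsilon=\begin{bmatrix}N&G\\0&A_S\end{bmatrix}\varepsilon,\qquad e=Rw-PW\eta=P\varepsilon\qquad\text{a.e.}
\]
Stability of $N$ and $A_S$ gives property (a). Since $P$ is injective, $e(0)=0$ implies $\varepsilon(0)=0$, which gives property (b).

\textbf{Step 6:} Let \eqref{obs} be any functional ODE observer, of order $q$. We find an admissible $\cS$ with $\mu(\cS)\le q$. Put
\[
W=\bar K-M\bar C,\qquad \Pi=\begin{bmatrix}R&-W\end{bmatrix},\qquad
\mathbf A=\begin{bmatrix}N&H\bar C\\0&\bar A\end{bmatrix}.
\]
Along smooth solutions, with $\xi=(w;\eta)$, we have $e=\Pi\xi$ and $\dot e=\Pi\mathbf A\xi-W\bar Bg$. The values $\xi(0)$ and $g(0)$ are arbitrary, and by (b), $e(0)=0$ implies $\dot e(0)=0$. Together with (a) for $g=0$, this shows
\begin{equation}\label{nec}
W\bar B=0,\qquad \row(\Pi\mathbf A)\subseteq\row(\Pi),\qquad \Pi e^{\mathbf At}\to0 .
\end{equation}
Define
\[
\cS=\{cW\mid c\in\R^{1\times r},\ cR=0\}=\{a\mid \begin{bmatrix}0&a\end{bmatrix}\in\row(\Pi)\}\subseteq\cX .
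\]
Since $\begin{bmatrix}0&a\end{bmatrix}\mathbf A=\begin{bmatrix}0&a\bar A\end{bmatrix}$, it follows from \eqref{nec} that $\cS\bar B=0$, $\cS\bar A\subseteq\cS$, and $ae^{\bar At}\to0$ for all $a\in\cS$. Thus $\cS\subseteq\cD_-$. Moreover, $\row(W)+\cY=\cX$, so
\[
\dim(\cS\cap\cY)\le\dim(\row(W)\cap\cY)=\rank W-\rho\le r-\rho .
\]
Hence $\cS$ is admissible. Finally, $c\mapsto cW$ induces a linear map of $\R^{1\times r}$ onto $\cX/(\cS+\cY)$ which vanishes whenever $cR=0$. Therefore $\mu(\cS)\le\rank R\le q$. With Step~5, this proves \eqref{qmin}.

\textbf{Step 7:} Let \eqref{nobs} be a nonlinear ODE observer with $h$ locally Lipschitz in $w$. Take the data from \eqref{match} and put $T=t_0+1$. Every vector of $\cR$ can be reached in \eqref{dist} from zero in unit time with smooth inputs. Choosing such inputs for a basis of $\cR$, we obtain disturbed trajectories $\theta_b$, linear in $b\in\cR$, with $\theta_b(t_0)=0$ and $\theta_b(T)=b$.

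For small $b$, the solution $w_b$ of \eqref{nobs} with input $\bar C(\eta^*+\theta_b)$ and $w_b(t_0)=w_0$ exists on $[t_0,T]$ by continuous dependence. If also $\bar Cb=0$, then Lemma~\ref{lem:key} gives
\[
h\bigl(T,w_b(T),\bar C\eta^*(T)\bigr)=\bar K\eta^*(T)+\bar Kb .
\]
So the image of the map $w\mapsto h(T,w,\bar C\eta^*(T))$ contains a nonempty relatively open subset of a translate of $\bar K(\cR\cap\ker\bar C)$. The space $\cR\cap\ker\bar C$ is the annihilator of $\cD+\cY$, and its intersection with $\ker\bar K$ is the annihilator of $\cX$. Hence $\dim\bar K(\cR\cap\ker\bar C)=\mu(\cD)$. A locally Lipschitz image of $\R^q$ has Hausdorff dimension at most $q$, and thus $q\ge\mu(\cD)$.
\end{proof}

We call \eqref{sys} \emph{behaviorally stabilizable} (respectively, \emph{behaviorally controllable}) if each solution agrees on $(-\infty,0)$ with a solution for which $x(t)\to0$ (respectively, $x(t)=0$ for all large $t$), cf.\ \cite{BR13}.

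\begin{corollary}\label{cor:order}
Assume \eqref{H1} and \eqref{H2}. Suppose that $\dim(\cD_-\cap\cY)\le r-\rho$, or that $\cD_-$ is spanned by real left eigenvectors of $\bar A$. Then
\begin{equation}\label{closed}
q_{\min}=\dim\cX-\dim(\cD_-+\cY).
\end{equation}
If, in addition, \eqref{sys} is behaviorally stabilizable, then no nonlinear ODE observer with $h$ locally Lipschitz in $w$ has smaller order. For a behaviorally controllable system satisfying \eqref{H1} and \eqref{H2}, the minimal order in both classes is $\rho$.
\end{corollary}

\begin{proof}
Every admissible $\cS$ satisfies $\mu(\cS)\ge\mu(\cD_-)$. Under the first hypothesis, $\cD_-$ is admissible. Under the second, select eigenvectors in $\cD_-$ which form a basis of $\cD_-+\cY$ modulo $\cY$. Their span $\cS$ is invariant and satisfies $\cS\cap\cY=\{0\}$ and $\mu(\cS)=\mu(\cD_-)$. This proves \eqref{closed}.

Let the rows of $D$ be a basis of $\cD$, and write $D\bar A=A_DD$ and $D=X\bar E$. By Lemma~\ref{lem:rep}, $\zeta=XEx$ satisfies $\dot\zeta=A_D\zeta$ along every solution, and $\zeta(0)$ can be prescribed arbitrarily. Stabilizability thus forces $A_D$ to be stable, that is, $\cD=\cD_-$. Controllability forces $\cD=\{0\}$. The remaining claims follow from Theorem~\ref{thm:main}.
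\end{proof}

\begin{corollary}\label{cor:rate}
Let $\alpha\ge0$. A nonlinear ODE observer with $e^{\alpha t}e(t)\to0$ in every run exists if, and only if, \eqref{H1} holds and $\rank\Omega(\lambda)=\rank\Gamma$ whenever $\re\lambda\ge-\alpha$. In that case, a functional ODE observer of order $\rho$ has this property.
\end{corollary}

\begin{proof}
Necessity follows from Step~2, \eqref{G2}, and \eqref{fixed}. For sufficiency, take $\cS=\{0\}$ in Step~5. By \eqref{G2} and \eqref{hautus}, the pair $(N_0+\alpha I,N_1)$ is detectable, so $Z$ can be chosen such that $N+\alpha I$ is stable.
\end{proof}

We add some remarks on the hypotheses and on the relation to earlier results.

\begin{remark}\label{rem:counter}
The example in \cite[Rem.~5]{JBT23} is
\[
\begin{bmatrix}\dot x_1\\\dot x_2\end{bmatrix}=A_0\begin{bmatrix}x_1\\x_2\end{bmatrix}+\begin{bmatrix}0\\1\end{bmatrix}u,\quad
A_0=\begin{bmatrix}-3&1\\2&-1\end{bmatrix},\quad \dot x_3=x_3,\quad 0=x_4+u,\quad y=x_3,\quad z=x_1+cx_2,
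\]
with $c=1.366$. It violates \eqref{H1}. The observer proposed there is $\dot w=A_0w+(0;1)u$, $\hat z=w_1+cw_2$. However, for the zero solution of the plant and $w(0)=(c;-1)$, we find
\[
e(0)=0,\qquad \dot e(0)=2c^2-2c-1=-0.000088\ne0 .
\]
So property (b) fails. By Theorem~\ref{thm:main}, this plant has no observer, not even in the sense of Definition~\ref{def:nonlin}. The number $1.366$ is a rounding of the root $(1+\sqrt3)/2$ of $2c^2-2c-1$. For the exact root we have $\dot z=(\sqrt3-2)z+cu$. A copy of this equation is an observer, and both rank conditions then hold.
\end{remark}

\begin{remark}\label{rem:c}
Condition (c$'$) is automatic if $h(t_0,w_0,0)=0$ for some $t_0,w_0$. It is also automatic if $\rho=r$, because then $\bar K(\ker\bar C)=\R^r$. It cannot be dropped in general. To see this, append a zero row to $K$ in Remark~\ref{rem:counter}, with $c=1.366$, and append the component $e^{-t}$ to $\hat z$. Then (a$'$) holds, and (b$'$) holds because the error never vanishes, but \eqref{H1} still fails.
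\end{remark}

\begin{remark}\label{rem:order}
The number $\rho=\dim\bar K(\ker\bar C)$ is the dimension of the space of values $z(0)$ of smooth solutions with $v(0)=0$. In the reduced coordinates of \cite{JBT23}, where $E_{11}$ and $B_{21}$ have full row rank, this space is $K_{11}\ker C_{11}$. Hence $\rho$ is the order $\rank S_{11}$ of the design in \cite{JBT23}. By \eqref{qmin}, that design is minimal if, and only if, all admissible subspaces lie in $\cY$. To obtain a minimal observer in general, one takes a minimizer in \eqref{qmin}, computes $N_0,N_1$ from \eqref{N01}, stabilizes $N_0-ZN_1$, and solves \eqref{syl} and \eqref{out} as in Step~5.
\end{remark}

\begin{remark}
For $E=I$, the pairs \eqref{pairs} are $(x^0,Ax^0)$ with $Cx^0=CAx^0=0$. Then \eqref{H1} and \eqref{H2} reduce to the conditions of \cite{Dar00}, and \eqref{G1} and \eqref{G2} correspond to their geometric form in \cite[Cor.~2]{Fer26}. The stabilization of $N_0-ZN_1$ in Step~5 also goes back to \cite{Dar00}. The necessity proved in \cite{Dar00} concerns LTI estimators of order $r$ with $R=I_r$. In Theorem~\ref{thm:main}, necessity is derived from the matching property, without any restriction on order, structure, or linearity.
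\end{remark}

\section{Numerical illustration}\label{sec:examples}

\begin{example}
The system
\[
\dot x_1=x_3,\qquad \dot x_2=x_2+u,\qquad \dot x_3=x_2,\qquad y=x_1,\qquad z=x_2
\]
is controllable and observable, so it has estimators with any decay rate. Since $KA=K$, condition \eqref{H1} holds. The pair $x^0=(0;1;0)$, $x^1=(0;1;1)$ satisfies \eqref{pairs} and shows that $1\in\Lambda$. Thus \eqref{H2} fails, and there is no nonlinear ODE observer of any order. Lemma~\ref{lem:key} explains why: an observer has to treat $\dot x_3$ as an unknown input, and then $y$ carries no information about $x_2$.
\end{example}

\begin{example}
Let $k\ge1$, let $x_3$ take values in $\R^k$, and let $\mathbf 1\in\R^k$ be the vector of ones. Consider
\[
\dot x_1=x_2,\quad \dot x_2=x_2+x_4,\quad \dot x_3=-x_3,\quad 0=x_4-\mathbf 1^\top x_3-u,\quad y=x_1,\quad z=(x_2;x_3).
\]
We may take $\eta=(x_1;x_2;x_3;u)$. Then $\cN=\{0\}$ and $\rho=r=k+1$, which is the order of the design in \cite{JBT23}. The space $\cD=\cD_-$ is spanned by the coordinates of $x_3$, and $\cD_-\cap\cY=\{0\}$. Step~5 with $\cS=\cD_-$ and $L\eta=x_2-2x_1$ gives
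\[
\dot w=-w+u-2y,\qquad \hat z=(w+2y;\,0).
\]
The error $e=(e_1;e_2)$ satisfies $\dot e_1=-e_1+\mathbf 1^\top e_2$ and $\dot e_2=-e_2$, which confirms (a) and (b). Since $\mu(\cD)=1$, we have $q_{\min}=1$ for every $k$.
\end{example}

\begin{example}
The last constraint in \eqref{adm} cannot be omitted. Let
\[
E=I_2,\qquad A=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix},\qquad B=0,\qquad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
Only the zero pair satisfies \eqref{pairs}, so \eqref{H1} and \eqref{H2} hold for every $K$. For both $K=\begin{bmatrix}0&1\end{bmatrix}$ and $K=I_2$, we have $\rho=1$, the space $\cD_-$ is spanned by the two coordinates of $x$, and $\dim(\cD_-\cap\cY)=1$. As $A$ has no real eigenvalue, the only invariant subspaces of $\cD_-$ are $\{0\}$ and $\cD_-$.

For $K=\begin{bmatrix}0&1\end{bmatrix}$, only $\{0\}$ is admissible. Hence $q_{\min}=1$, although the right-hand side of \eqref{closed} is $0$. For $K=I_2$, the space $\cD_-$ is admissible and $q_{\min}=0$, attained by $\hat z=0$. Enlarging the functional can thus lower the minimal order.
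\end{example}

\section{Conclusion}\label{sec:conc}

The rank conditions of \cite{JBT23} characterize the existence of functional ODE observers for all LTI descriptor systems. Within the class of Definition~\ref{def:nonlin}, higher order, time variation, and nonlinearity neither relax these conditions nor improve the attainable exponential decay rate. The minimal order of an LTI observer is given by \eqref{qmin}. For nonlinear observers with locally Lipschitz output map, the minimal order lies between $\mu(\cD)$ and $q_{\min}$. Its exact value when these two bounds differ remains open.

\end{document}
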